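# Complexity of Decentralized Equilibrium: Two Weakly Coupled Agents Are Complete for Exponential PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal finite-horizon planning for a cooperative team is NEXP-complete, even when the agents are only weakly coupled. We determine the complexity of the corresponding problem for self-interested agents: finding an approximate Nash equilibrium of a general-sum partially observable stochastic game, with a unary horizon and history-dependent policies. This problem is complete for the exponential-time analogue of PPAD. Hardness holds for a sufficiently small constant error and total rewards in $\{0,1\}$. It needs only two agents, each with its own fully observed state and its own reward, who interact solely through state-dependent actions or solely through event-driven dependencies. One of the agents is influenced by the other just once, at the last step. Without that influence, an equilibrium can be computed in polynomial space.

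## 1 Introduction

Bernstein et al. [1] proved that finite-horizon decentralized planning is NEXP-complete, and Rabinovich et al. [2] extended the result to approximation. For independent, fully observed local processes tied only by a joint reward, the complexity falls to NP [3]. Allen and Zilberstein [4] examined two models that relax this independence slightly: the *event-driven interactions* of Becker et al. [5] and the *state-dependent actions* of Guo and Lesser [6]. In both, they found that cooperative planning is again NEXP-complete.

Guo and Lesser, however, posed their model as a partially observable stochastic game (POSG), in which agents may have different rewards. To solve such a game is to find an equilibrium. Hardness results for threshold questions, including those of Goldsmith and Mundhenk [7] for competing teams, do not determine the difficulty of this task, because an equilibrium always exists.

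The lower bounds known to us for finding an equilibrium all come from problems solvable in exponential time. These are PSPACE-hardness, inherited from single-agent POMDPs [8, 9], and EXP-hardness for zero-sum games run by a polynomial-time referee [10]. On the other side, the standard method of unfolding the game and solving its sequence form [11] has only a doubly exponential time bound.

We identify the exact class. Finding an approximate equilibrium of an explicitly given game is PPAD-complete [12, 13, 14], and we write ExpPPAD for the class that stands to PPAD as NEXP stands to NP. We show that finding an $\varepsilon$-equilibrium of a finite-horizon, general-sum POSG is ExpPPAD-complete, for all sufficiently small constants $\varepsilon>0$. The same holds for two agents with local rewards in either weakly coupled model. Thus the general problem, with any number of agents and exponentially small error, reduces to these special cases with constant error. As in the reductions of [1, 4], the horizon is polynomially bounded and agents remember their histories.

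Constant error is the main difficulty. A policy covers exponentially many histories, and an approximate equilibrium can be arbitrary on a constant fraction of them. For explicit games, robustness of this kind is the subject of the PCP-for-PPAD conjecture of Babichenko et al. [15], for which a recent preprint [16] gives a proof. That result is stated as a polynomial-time reduction between explicit instances. At our scale it yields an exponentially large object, whereas we need a game with polynomially many states, and we do not use it.

Our proof draws on several earlier ideas. The motion along a path, reversed in a surrounding shell, is due to Hirsch et al. [17]. Rubinstein [18] combined it with error-correcting codes and locally computable successors. We also use imitation games [19], low-degree testing and curves through prescribed points [20, 21], and fingerprint checks of a streamed computation [22]. The step that keeps our proof short is to *pay* an agent to exhibit a flaw in the encoded vertex. A best response then performs the global search, and no encoded proof of validity has to be maintained along the path.

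## 2 Equilibrium problems and their complexity

### 2.1 The models

**Definition 1 (POSG and Equilibrium).** A finite-horizon *POSG* consists of finite sets of agents, states, actions and observations, an initial state, rational transition and observation tables, a rational reward table for each agent, and a horizon $T$ written in unary. A *policy* maps each history of an agent's own actions and observations to a distribution over its actions. Let $V_i(\pi)$ be the expected total reward of agent $i$ under joint policy $\pi$. Then $\pi$ is an *$\varepsilon$-equilibrium* if
$$V_i(\pi_i',\pi_{-i})\le V_i(\pi)+\varepsilon\qquad\text{for every agent } i \text{ and policy }\pi_i'.$$

In both special cases below there are two agents. Agent $i$ has local states $S_i$, a fixed initial state, actions $A_i$, and a reward $R_i(s_i)$ for each local state that it visits. It observes its own local state. There is no shared state, and the two local transitions use independent randomness.

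**Definition 2 (State-Dependent Actions).** Each agent has a transition function $P_i(s_i'\mid s_i,a_i)$. At each step it observes a nonempty set $B_i(s_1,s_2)\subseteq A_i$, and must choose its action from that set.

**Definition 3 (Event-Driven Interactions).** A *proper event* for an agent is a set of its local transitions $(s,a,s')$, of which any run contains at most one, at most once. A *dependency* pairs a proper event for one agent with a set of state-action pairs for the other. No pair belongs to two dependencies. When agent $i$ takes $a_i$ in $s_i$, it observes a bit $\beta$, which is 1 exactly when $(s_i,a_i)$ belongs to a dependency whose event has already occurred. It then moves according to $P_i(s_i'\mid s_i,a_i,\beta)$.

### 2.2 The END-OF-LINE problem

An END-OF-LINE instance gives circuits Suc and Pre on bit strings, with $\mathrm{Pre}(0)=0\ne \mathrm{Suc}(0)$. The task is to find an *end*: a string $u$ with $\mathrm{Pre}(\mathrm{Suc}(u))\neq u$, or with $u\ne0$ and $\mathrm{Suc}(\mathrm{Pre}(u))\ne u$. PPAD consists of the search problems that reduce to this one in polynomial time [12].

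**Definition 4 (ExpPPAD).** Consider search problems in which solutions to an input $x$ have length at most $2^{\mathrm{poly}(|x|)}$. Such a problem is in *ExpPPAD* if it belongs to PPAD once its inputs are padded to length $2^{p(|x|)}$, for some polynomial $p$.

A *reduction* between such problems has two parts. The first is a polynomial-time map $x\mapsto x'$. The second is an algorithm that, given $x$ and random access to any solution of $x'$, writes a solution of $x$ using polynomial work space.

A solution to an equilibrium problem is a table of rational action probabilities. Space bounds never count the output.

### 2.3 The main result

**Theorem 1 (Upper Bound).** Given a game as in Definitions 1–3 and a rational $\varepsilon>0$ in binary, finding an $\varepsilon$-equilibrium is in ExpPPAD.

*Proof.* In exponential time, unfold the game into an extensive-form game with perfect recall. Its behavior strategies are the policies of the original game. For an explicitly given game with perfect recall, any number of players, and $\varepsilon$ in binary, finding behavior strategies from which no player can gain more than $\varepsilon$ is in PPAD [23, 24]. □

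**Theorem 2 (ExpPPAD-Completeness).** There is a constant $\varepsilon_0>0$ such that, for every fixed rational $\varepsilon\in(0,\varepsilon_0]$, finding an $\varepsilon$-equilibrium is ExpPPAD-complete in each of the following classes of finite-horizon, two-agent, general-sum games:

1. POSGs.
2. Games with state-dependent actions, even if agent 1 has two actions, both available at every step but the last.
3. Games with event-driven interactions, even if agent 1 is subject to only one dependency, at the last step.

In each case, hardness holds when each agent receives a single reward, either 0 or 1, at the end of the run.

Section 3 proves hardness for an intermediate class of games described by circuits. Section 4 implements those games in the three models.

## 3 Hardness for query games

### 3.1 The basic reduction

**Definition 5 (Query Game).** A *query game* has four phases. All strings have prescribed lengths.

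**Select.** Agent 1 chooses a string.

**Generate.** A uniformly random string is drawn and shown to agent 1.

**Reply.** Agent 1 chooses a second string, after which another uniformly random string is drawn. The four strings form the *transcript* $w$.

**Query.** A *slot* $\tau\in\mathbb Z_M$ is drawn uniformly. Agent 2 sees only $\tau$ and a *question* $y(w,\tau)$, and gives an *answer* $\sigma\in\Sigma$. Agent $i$ receives $u_i(w,\tau,\sigma)\in[0,1]$.

The game is described by a Boolean circuit that maps $w$ to the full list of questions and rewards, the latter as binary fractions. In particular, $M$ and $|\Sigma|$ are bounded by the size of the description.

**Theorem 3.** There is a constant $\varepsilon_1>0$ with the following property. For every problem in ExpPPAD, each input $x$ can be mapped in polynomial time to a query game. A solution of $x$ can be computed in polynomial space from the transcript probabilities of any $\varepsilon_1$-equilibrium of that game, given to polynomially many bits.

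The idea is to treat the answers of agent 2 as a vector $X$ of exponential dimension. The lines of an END-OF-LINE instance are drawn as paths in this space. Agent 1 is paid to locate $X$ on a path, and its report determines a target that agent 2 is paid to imitate. The target lies ahead if $X$ is very close to a path, and behind if $X$ is somewhat farther away. If $X$ is far from every valid path, the target is the starting point. We show that $X$ can match its average target only at the end of a line.

Fix the input $x$. For the rest of this section, "polynomial" means polynomial in $|x|$.

### 3.2 Details of the reduction: configurations

A vertex of our END-OF-LINE instance is exponentially long. We first subdivide the edges so that each step, and each reason for invalidity, involves few bits.

A *configuration* is a string of $2^m$ bits, with $m$ polynomial. It consists of a counter $h\in\mathbb Z_L$, where $L\ge4$ is a power of two with polynomially many bits, and of data bits. An *instruction* either does nothing, or adds to one data bit, modulo 2, a function of at most two other data bits. Each instruction is its own inverse.

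Given instructions $I_0,\dots,I_{L-1}$, we obtain $v^+$ from $v$ by applying $I_h$ and incrementing $h$. The inverse map is written $v\mapsto v^-$. Let $v_0$ be the all-zero configuration.

**Proposition 1.** There are instructions, with $I_h$ computable from $x$ and $h$ in polynomial time, and a set of *valid* configurations, such that:

1. For each counter value, validity is a conjunction of exponentially many constraints. Each involves at most three data bits, and is computable in polynomial time from $x$, the counter and its index.
2. The configurations $v_0$ and $v_0^+$ are valid, and $v_0^-$ is not.
3. Call a valid $v$ *terminal* if $v^+$ is invalid, or if $v\ne v_0$ and $v^-$ is invalid. Every terminal configuration contains a solution of $x$, at positions determined by its counter.

*Proof.* By Definition 4, $x$ determines an END-OF-LINE instance and a map sol from its ends to solutions of $x$, all computable in exponential time. Relabel each vertex $u$ as $(1,u,\mathrm{sol}(u))$, padded to a fixed exponential length; the last field is arbitrary but fixed if $u$ is not an end. Give every other string that begins with 1 a self-loop. Add the all-zero string as a new source, preceding the old one.

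Let $\Lambda_1$ be the set of strings beginning with 1, and let $\Lambda_0=\Lambda_1\cup\{0\}$. We now have $\mathrm{Suc}:\Lambda_0\to\Lambda_1$ and $\mathrm{Pre}:\Lambda_1\to\Lambda_0$, with $\mathrm{Pre}(\mathrm{Suc}(0))=0$, and every end contains a solution. The usual tableau construction gives circuits of fan-in two for both maps, with each gate computable from its index in polynomial time.

The data consist of label registers $U,U'$ and gate registers $J,J'$. Any remaining bits are required to be zero. Consider two lists of instructions, each working one bit at a time.

- *Forward list.* Compute the gates of Suc on $U$ into $J$. Copy the output into $U'$. Compute the gates of Pre on $U'$ into $J'$.
- *Backward list.* Copy $U$ into $U'$. Add $U'$ to $U$, clearing it. Compute the gates of Pre on $U'$ into $J'$. Copy the output into $U$. Compute the gates of Suc on $U$ into $J$.

The full sequence is the forward list, one idle instruction $I_{h^*}$, and the backward list in reverse order. Pad the forward list with idle instructions to make $L$ a power of two.

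A configuration with $h\le h^*$ is valid if its data result from $(U,U',J,J')=(u,0,0,0)$, for some $u\in\Lambda_0$, by the first $h$ forward instructions. One with $h>h^*$ is valid if its data result from $(u',0,0,0)$, for some $u'\in\Lambda_1$, by the first $L-h$ backward instructions.

At every counter value, one register holds the entire label. Every other bit must be zero, a copy of another bit, or the value of a gate. Membership in $\Lambda_1$ concerns one bit, and membership in $\Lambda_0$ says that no bit exceeds the first. This proves (1). Claim (2) holds because $0\in\Lambda_0\setminus\Lambda_1$.

Apart from the step back from $v_0$, validity can be lost only across $I_{h^*}$. The valid data on its two sides have label pairs $(u,\mathrm{Suc}(u))$ and $(\mathrm{Pre}(u'),u')$, respectively, with both gate registers filled in. A terminal configuration therefore has $\mathrm{Pre}(\mathrm{Suc}(u))\ne u$ or $\mathrm{Suc}(\mathrm{Pre}(u'))\ne u'$. This proves (3). □

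### 3.3 Details of the reduction: words and certificates

Put $\theta=1/200$, and let $\kappa>0$ be a small rational constant, to be fixed at the end. We write $o(1)$ for a number, or a vector, whose magnitude is bounded by a function of $\kappa$ alone that tends to zero with $\kappa$. These bounds never depend on $x$ or on the equilibrium.

Let $K=\log_2L+5$. Let $\mathbb F$ be the field whose size $q$ is the least power of two with $q\ge mK/\kappa^8$.

A *word* is a polynomial $g:\mathbb F^m\to\mathbb F$ of total degree at most $m$. We view a configuration as a function on $\{0,1\}^m$ and identify it with its multilinear extension. For such words we can speak of $g^+$ and $g^-$, of being valid or terminal, and of the *parity* of the counter. All other words are invalid. The word of $v_0$ is $g_0=0$.

A *certificate* is a list of $K$ points of $\mathbb F^m$, with repetitions allowed, and a claimed value at each. A word *satisfies* the certificate if it takes those values. We use two kinds, both recognizable in polynomial time.

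**Refutations.** A refutation exhibits one of the following:

- three points on an axis-parallel line whose values fit no affine function;
- a point of $\{0,1\}^m$ with a value outside $\{0,1\}$;
- a counter and data bits that violate a constraint of Proposition 1.

Since $m<q$, a word that is affine on all axis-parallel lines is multilinear. Hence a word is invalid if and only if it satisfies some refutation.

**Windows.** A window gives Boolean values for the counter $h$, the first bit of $U$, and the bits read by $I_{h-1}$ and $I_h$. Every valid word $g$ satisfies a window. That window tells us whether $g=g_0$, which holds exactly when the counter and the first bit of $U$ are zero.

A window also determines the polynomially many bits that change in a step in either direction. Let $\Delta^\pm$ be the sums of the multilinear basis polynomials at those positions. They can be evaluated in polynomial time, and $g^\pm=g+\Delta^\pm$.

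### 3.4 Details of the reduction: the paths

The questions fall into four *parts*. Parts 0 and 1, called *blocks*, consist of the triples $(k,p,\alpha)$ with $k=0$ and $k=1$, respectively, where $p\in\mathbb F^m$ and $\alpha\in\mathbb F$. The other two parts are single questions, re and im. Let $\mu$ be the distribution that picks a part uniformly, and then a question in it uniformly.

We write a real function on questions as $X=(X^0,X^1,z)$, where $z=X(\mathrm{re})+\mathrm iX(\mathrm{im})$ is its *clock*. Norms and inner products within a block are taken with respect to the uniform distribution, and
$$\|X\|^2=\|X^0\|^2+\|X^1\|^2+|z|^2=4\,\mathbb E_{y\sim\mu}X(y)^2 .$$

The characters $\chi_c(\alpha)=(-1)^{\mathrm{Tr}(c\alpha)}$, for $c\in\mathbb F$, are orthonormal. For any $f:\mathbb F^m\to\mathbb F$, put $e_f(p,\alpha)=\chi_{f(p)}(\alpha)$. Then
$$\langle e_f,e_{f'}\rangle=\Pr_p[f(p)=f'(p)],$$
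which is at most $m/q$ for distinct words. Thus at most one word $g$ has $\|X^k-e_g\|\le 1/2$. If there is one, we call it *the word of block $k$*.

Let $\lambda(t)$ equal 0 for $t\le-1/4$, equal 1 for $t\ge1/4$, and be linear in between. For a configuration $g$ of parity $k$ and an *offset* $|t|\le3/4$, define the vector $\Gamma(g,t)$ by
$$
\begin{aligned}
\text{block } k:&\quad e_g,\\
\text{block } 1-k:&\quad (1-\lambda(t))\,e_{g^-}+\lambda(t)\,e_{g^+},\\
\text{clock}:&\quad (-1)^k\exp(\mathrm i\pi t).
\end{aligned}
$$
This vector is Lipschitz in $t$, with an absolute constant. Consecutive pieces overlap:
$$\Gamma(g,t)=\Gamma(g^+,t-1)\qquad (1/4\le t\le3/4).\tag{1}$$
The *starting point* is $O=\Gamma(g_0,0)$.

### 3.5 Details of the reduction: moves and rewards

All real numbers chosen by the agents are multiples of $1/q$.

**Phase 1: Select.** Agent 1 chooses $k\in\{0,1\}$, $t\in[-1/2,1/2]$, and one of three options:

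- *reset*, with a fixed dummy certificate;
- *refute*, with a refutation;
- *follow*, with a window whose counter has parity $k$, and a number $\rho\in[0,1]$.

A malformed choice counts as a fixed reset.

**Phase 2: Generate.** Two uniform points $\xi_1,\xi_2\in\mathbb F^m$ are drawn. Fix distinct $a_1,\dots,a_K\in\mathbb F$ and a set $H$ of $q/2$ other elements. Let $\gamma$ be the curve of degree less than $K$ that passes through the $j$th point of the certificate at $a_j$. Define the surface
$$\psi(a,b)=\gamma(a)+(\xi_1+b\,\xi_2)\prod_{j=1}^K(a-a_j).$$
For each $a\in H$, the map $b\mapsto\psi(a,b)$ is a uniformly random parametrized line.

**Phase 3: Reply.** Agent 1 supplies a polynomial $G(a,b)$ of degree at most $mK$ in $a$ and at most $m$ in $b$. For each $j$, $G(a_j,b)$ must be identically the $j$th claimed value. An illegal reply is replaced by the interpolant of those values in $a$. If a word $g$ satisfies the certificate, then $g\circ\psi$ is always legal, and we call it the *honest reply* for $g$. Finally, a uniform shift $\zeta\in\mathbb Z_M$ is drawn, where $M=2q^3$.

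**Phase 4: Query.** Identify $\mathbb Z_M$ with the set of tuples $(j,a,b,\alpha)$, where $j$ is a part, $a\in H$, and $b,\alpha\in\mathbb F$. Slot $\tau$ uses the tuple $\tau+\zeta$. The question $y$ is $(j,\psi(a,b),\alpha)$ if $j$ is a block, and is $j$ itself otherwise. Agent 2 answers with some $\sigma\in[-1,1]$.

**Targets.** For a follow move, let $\Gamma_G(s)$ be the number obtained from the formula for $\Gamma(g,s)(y)$ by substituting $G(a,b)$ for $g(p)$ and $G(a,b)+\Delta^\pm(p)$ for $g^\pm(p)$, where $p=\psi(a,b)$. Put
$$
\delta(\rho)=\max\{1/4-\rho/\theta,\,-1/4\},\qquad
t'=\begin{cases}\max\{t+\delta(\rho),0\}&\text{if the window indicates } g_0,\\ t+\delta(\rho)&\text{otherwise.}\end{cases}
$$
The *target* is $\Gamma_G(t')$ for a follow move, and $O(y)$ for the other moves.

**Costs.** The cost of agent 2 is $(\sigma-\text{target})^2$.

The cost of agent 1 is a clock term plus $\kappa$ times an option term. The clock term is zero on block questions. On questions re and im, it is four times the squared difference between $\sigma$ and the corresponding coordinate of $(-1)^k\exp(\mathrm i\pi t)$. The option term is as follows, where $[\cdot]$ denotes an indicator.

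| Option | Loss $d$ | Option term |
|---|---|---|
| reset | none | $\theta$ |
| refute | $4\,[j=k]\,(\sigma-\chi_{G(a,b)}(\alpha))^2$ | $d-\theta$ |
| follow | $4(\sigma-\Gamma_G(t))^2$ | $(1-\rho/2)\,d+\rho^2/4$ |

Both costs are bounded and Lipschitz in $\sigma$, with absolute constants. We turn them into rewards in $[0,1]$ by a fixed decreasing affine map, and round to within $1/q$. There are polynomially many questions and rewards for each transcript, all computable in polynomial time. The query game can therefore be constructed in polynomial time.

### 3.6 The proof of correctness

We use one external result.

**Theorem 4 (Friedl and Sudan [21, Theorem 13]).** There is a constant $c$ such that the following holds whenever $|\mathbb F|\ge cd$. Let $f:\mathbb F^m\to\mathbb F$, and for each $p,p'\in\mathbb F^m$ let $F_{p,p'}$ be a univariate polynomial of degree at most $d$. If
$$\Pr_{p,p',b}[F_{p,p'}(b)\ne f(p+bp')]=\eta\le1/10,$$
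then $f$ differs from some polynomial of total degree at most $d$ on at most a $2\eta$ fraction of points.

Set $\varepsilon_1=\kappa^8$, and fix an $\varepsilon_1$-equilibrium. A *plan* $\omega$ for agent 1 is a Select move together with a reply for each $(\xi_1,\xi_2)$. The strategy of agent 1 is equivalent to a distribution over plans.

Under every plan, the question has distribution $\mu$. Let $W(\omega)(y)$ be the expected target under $\omega$, given question $y$, and put
$$X=\mathbb E_\omega W(\omega).$$
Thus $X(y)$ is the expected target given $y$ in the equilibrium.

Let $D(\omega)$, $\Phi(\omega)$ and $C(\omega)$ be the expected loss, option term and cost of agent 1 when it uses $\omega$ and every question $y$ is answered by $X(y)$. Then
$$C(\omega)=|z-(-1)^k\exp(\mathrm i\pi t)|^2+\kappa\,\Phi(\omega),\tag{2}$$
where $z$ is the clock of $X$. For a plan that follows,
$$\Phi=D-D^2/4+(\rho-D)^2/4\qquad\text{and}\qquad\Phi\ge D/2.\tag{3}$$
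Call $\omega$ *good* if $C(\omega)\le\min_{\omega'}C(\omega')+\kappa^2$.

**Proposition 2.** Agent 1 uses a good plan with probability $1-o(1)$.

*Proof.* Because of the shift $\zeta$, the pair consisting of the question and the target is independent of $\tau$. Hence the expected cost of agent 2 is $\mathbb E(\sigma-X(y))^2$ plus a term that it cannot affect. It could answer by rounding $X(y)$, so in equilibrium
$$\mathbb E(\sigma-X(y))^2=\mathcal O(\varepsilon_1+1/q)=\mathcal O(\kappa^8).$$
The joint distribution of $(\tau,y,\sigma)$ is the same under every plan. By the Lipschitz bound, the true cost of every plan is therefore $C(\omega)+\mathcal O(\kappa^4)$. It follows that $\mathbb E\,C(\omega)\le\min C+\mathcal O(\kappa^4)$, and Markov's inequality gives the claim. □

Equation (2) gives two properties of a good plan.

**(G1)** No plan with the same $(k,t)$ has a value of $\Phi$ that is smaller by more than $\kappa$.

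**(G2)** If $|z|\ge1/2$, then $(-1)^k\exp(\mathrm i\pi t)=z/|z|+o(1)$.

For (G2), note that $\Phi$ is bounded and that the available clock values cover the unit circle to within $\mathcal O(1/q)$. Now use the identity $|z-c|^2=(1-|z|)^2+|z|\,\bigl|z/|z|-c\bigr|^2$, valid for $|c|=1$.

**Proposition 3 (Decoding).** Suppose that a plan follows or refutes, and has $D\le1/64$. Then block $k$ has a word $g$, and $g$ satisfies the plan's certificate. Moreover,
$$D\ge D^*+\eta/2-o(1),$$
where $\eta=\Pr[G\ne g\circ\psi]$, and $D^*$ is the expected loss of the same Select move with honest replies for $g$.

*Proof.* Let $f(p)$ be an element $c$ whose character $\chi_c$ is nearest to $X^k(p,\cdot)$. Distinct characters are at distance $\sqrt2$, so every other character is at squared distance at least $1/2$ from $X^k(p,\cdot)$. The contribution of block $k$ to $D$ is
$$\mathbb E\,\|X^k(\psi(a,b),\cdot)-\chi_{G(a,b)}\|^2 .$$
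Consequently $\|X^k-e_f\|^2\le D$ and $\Pr[G(a,b)\ne f(\psi(a,b))]\le2D$.

Fix an $a\in H$ for which the last bound holds. The pairs $(\xi_1,\xi_2)$ correspond bijectively to parametrized lines, so Theorem 4 gives a word $g$ with $\Pr[f\ne g]\le4D$. Then
$$\|X^k-e_g\|\le\sqrt D+\sqrt{8D}<1/2,$$
so $g$ is the word of block $k$.

Now consider a single surface $\psi$. The loss of the polynomial $g\circ\psi$ on that surface is an average, over $b\in\mathbb F$, of a bounded function of $\xi_1+b\xi_2$. These $q$ points are uniform and pairwise independent, so the average has variance $\mathcal O(1/q)$. The same is true of the contribution of block $k$. With probability $1-o(1)$, therefore, both are within $o(1)$ of their means. Call such a surface *typical*.

A reply $G\ne g\circ\psi$ agrees with $g\circ\psi$ on at most a fraction $(2mK+m)/q=o(1)$ of $H\times\mathbb F$. On a typical surface, the triangle inequality in block $k$ shows that its loss is at least $(\sqrt2-1/2-o(1))^2>0.8$. Since $D\le1/64$, we have $\eta\le0.02+o(1)$. In particular some legal reply equals $g\circ\psi$, so $g$ satisfies the certificate. Finally,
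$$D\ge(1-\eta)D^*+0.8\,\eta-o(1).$$
This forces $D^*<0.3$, and the stated inequality follows. □

Call $(g,t)$ *aligned* if $g$ is valid, $|t|\le1/2$, $|z|\ge1/2$, and the clock of $\Gamma(g,t)$ is $z/|z|+o(1)$.

**Proposition 4.** If a good plan follows, then block $k$ has a valid word $g$, and $(g,t)$ is aligned. Writing $r=\|X-\Gamma(g,t)\|$, we have
$$r\le0.11,\qquad \rho=r^2+o(1),\qquad W(\omega)=\Gamma(g,t')+o(1).$$

*Proof.* Comparison with a reset, using (G1) and (3), gives $D\le2\theta+2\kappa\le1/64$. Take $g$, $D^*$ and $\eta$ from Proposition 3.

If $g$ were invalid, an honest refutation with the same $(k,t)$ would have option term
$$\|X^k-e_g\|^2-\theta\le D^*-\theta\le D-\theta+o(1).$$
The given plan has $\Phi\ge D-D^2/4\ge D-\theta/2$, contradicting (G1). So $g$ is valid and $D^*=r^2$. This gives $r\le0.11$ and $|z|\ge0.89$, and alignment follows from (G2).

Following honestly, with $\rho$ chosen nearest to $r^2$, has option term $r^2-r^4/4+o(1)$. The function $D-D^2/4$ has slope at least $1/2$ on $[0,1]$. Hence (G1), (3) and the bound $D\ge r^2+\eta/2-o(1)$ together imply
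$$\eta=o(1),\qquad D=r^2+o(1),\qquad \rho=D+o(1).$$
Whenever the reply is honest, the target is $\Gamma(g,t')(y)$. Jensen's inequality now gives $\|W(\omega)-\Gamma(g,t')\|^2\le16\eta$. □

**Proposition 5.** Let $(g,t)$ be aligned, and let a good plan select $(\tilde k,\tilde t)$. There is a configuration $\tilde g$ of parity $\tilde k$ for which one of the following holds:

- $\tilde g=g$ and $\tilde t=t+o(1)$;
- $\tilde g=g^\pm$, $t=\pm1/2+o(1)$ and $\tilde t=\mp1/2+o(1)$.

In either case, $\Gamma(\tilde g,\tilde t+s)=\Gamma(g,t+s)+o(1)$ for all $|s|\le1/4$.

*Proof.* By (G2), the selected clock value is within $o(1)$ of the clock of $\Gamma(g,t)$. If the parities agree, the offsets are close. Otherwise both clock values lie near a common endpoint of the two half-circles, which is the second case. The last statement follows from (1) and the Lipschitz bound. □

**Proposition 6.** Let $(g,t)$ be aligned, with $g$ not terminal, and with $t\ge-1/4$ if $g=g_0$. If $\|X-\Gamma(g,t)\|^2\le3\theta/4$, then every good plan follows.

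*Proof.* Given a good plan, take $\tilde g$ from Proposition 5. The hypotheses ensure that $\tilde g$ is valid. Also $\|X-\Gamma(\tilde g,\tilde t)\|^2\le3\theta/4+o(1)$, so $\tilde g$ is the word of block $\tilde k$.

Compare the options at $(\tilde k,\tilde t)$. Following honestly with $\rho=0$ has $\Phi\le3\theta/4+o(1)$, while a reset has $\Phi=\theta$. Since $\tilde g$ satisfies no refutation, Proposition 3 shows that a refuting plan has $\Phi>1/64-\theta>\theta$. By (G1), the good plan follows. □

We can now exclude every equilibrium that does not reveal an end.

**Proposition 7.** Some block $k$ satisfies $\|X^k-e_g\|\le0.11$ for a terminal word $g$.

*Proof.* If no good plan follows, then Proposition 2 gives $X=O+o(1)$. Proposition 6, applied to $(g_0,0)$, then says that every good plan follows. This is impossible, since good plans exist.

So fix a good plan that follows, with $k,g,t,t',\rho,r$ as in Proposition 4. Suppose, for contradiction, that $g$ is not terminal.

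*All good plans that follow have nearly the same target.* Consider another such plan, and take $\tilde g$ from Proposition 5. Then $\|X-\Gamma(\tilde g,\tilde t)\|=r+o(1)$, so $\tilde g$ is the word of block $\tilde k$. By Proposition 4, $\tilde g$ is valid and $\tilde\rho=\rho+o(1)$.

If $\tilde g=g$, both plans compute their new offsets by the same Lipschitz rule. If $\tilde g\ne g$, neither offset is clipped at zero. Indeed, if one of the two words is $g_0$, the other is valid and must be $g_0^+$, so the offset selected at $g_0$ is $1/2-o(1)$. In both cases, Propositions 4 and 5 show that the second plan has $W=\Gamma(g,t')+o(1)$.

Every plan that does not follow has $W=O$. Hence, for some $\nu\in[0,1]$,
$$X=(1-\nu)\,\Gamma(g,t')+\nu\,O+o(1).\tag{4}$$
If $g=g_0$, then $0\le t'\le3/4$, and the clock in (4) is $(1-\nu)\exp(\mathrm i\pi t')+\nu+o(1)$. Alignment then gives
$$-o(1)\le t\le t'+o(1)\qquad\text{when } g=g_0.\tag{5}$$

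*Case 1: $r^2\le3\theta/4$.* By (5), Proposition 6 applies. All good plans follow, so $X=\Gamma(g,t')+o(1)$. Since $(g,t)$ is aligned and $|t'-t|\le1/2$, comparison of clocks gives $t'=t+o(1)$. Thus $r=o(1)$ and $\rho=o(1)$. But then $t'\ge t+\delta(\rho)=t+1/4-o(1)$, a contradiction.

In the remaining cases $r^2>3\theta/4$. Then $\rho\ge\theta/2$, and so $\delta(\rho)=-1/4$.

*Case 2: $r^2>3\theta/4$ and $g=g_0$.* Here $t'=\max\{t-1/4,0\}$, so (5) forces $t'=0$ and $t=o(1)$. By (4), $X=O+o(1)$. Hence $r=o(1)$, a contradiction.

*Case 3: $r^2>3\theta/4$ and $g\ne g_0$.* The blocks of $O$ are $e_{g_0}$ and $(e_{g_0^-}+e_{g_0^+})/2$, and $g_0^-\ne g_0^+$. Thus $\langle O^k,e_g\rangle\le1/2+o(1)$. Taking inner products with $e_g$ in block $k$ of (4), we obtain
$$1-r\le\langle X^k,e_g\rangle\le1-\nu/2+o(1),$$
so $\nu\le2r+o(1)$. The clock $z$ is therefore within $4r+o(1)$ of the clock of $\Gamma(g,t-1/4)$. It is also within $r$ of the clock of $\Gamma(g,t)$. Those two clocks are at distance $2\sin(\pi/8)>0.76$, whereas $5r\le0.55$. This is again a contradiction. □

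*Proof of Theorem 3.* Fix $\kappa$ small enough for the finitely many estimates above. It remains to extract a solution in polynomial space.

Each entry of $X$ can be approximated by summing over transcripts, since $\mu(y)\ge2^{-\mathrm{poly}(|x|)}$. For each block $k$ and point $p$, compute an element $f(p)$ whose character is nearest to $X^k(p,\cdot)$, up to an error of $0.01$ in distance. In the block supplied by Proposition 7, $f(p)\ne g(p)$ implies $\|X^k(p,\cdot)-\chi_{g(p)}\|\ge0.7$. So $f$ and $g$ differ on less than $1/40$ of the points.

Fix $p$. By Markov's inequality, for at least $3/4$ of the directions $\xi$, they differ on at most $1/10$ of the points $p+b\xi$ with $b\ne0$. Reed–Solomon decoding on each line, followed by a majority vote over all directions, therefore recovers $g(p)$.

Run this procedure on both blocks, recomputing bits as they are needed. Test each resulting string for being terminal by enumerating the constraints of Proposition 1. At least one passes, and we copy out the solution that it contains. □

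## 4 Subclasses of interactions

### 4.1 State-dependent actions

A transcript is too long to store in a local state. We have agent 1 stream it, together with the computation of the circuit. Agent 2 either plays the query game or checks the stream, and agent 1 does not know which. These roles must be kept apart, since an agent that checks the stream learns more than its question.

**Proposition 8.** Every query game can be converted in polynomial time into a game with state-dependent actions, restricted as in Theorem 2. Every $\varepsilon$-equilibrium of the new game induces a $24\varepsilon$-equilibrium of the query game, with the same distribution of transcripts.

*Proof.* **The Stream.** Agent 1 produces bits $c_1,\dots,c_n$, one per step, in the following order.

1. The transcript $w$. Bits of its own strings are set by its actions, and random bits by its local transitions.
2. Further random bits. We extend the circuit to use these to turn each $u_i(w,\tau,\sigma)$ into a *reward bit* with that expectation. We take all gates to be NAND gates.
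3. Three bits for each gate, in topological order. The first two are set by actions, and should be copies of the gate's inputs. The local transition sets the third to their NAND.
4. Copies of the questions for all slots, then one unused bit, then copies of the reward bits for all $(i,\tau,\sigma)$. These copies are also set by actions.

Each copy position $j$ has a fixed earlier source $\mathrm{src}(j)$. The stream is *faithful* if $c_j=c_{\mathrm{src}(j)}$ at every such position. A faithful stream contains the correct outputs of the circuit.

**States of the Problem.** The state of agent 1 is the time and the last two bits. Its actions are 0 and 1. The state of agent 2 also contains the time, and its first transition chooses one of two modes.

*Audit*, with probability $3/4$. Fix a prime $\ell$ between $10n$ and $20n$. The state receives a uniform $r\in\mathbb Z_\ell$. The agent listens to every bit, and its state accumulates
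$$\sum_{j\text{ a copy position}}r^j\,(c_j-c_{\mathrm{src}(j)})\pmod \ell .$$
This is a linear form in the stream, with coefficients determined by $r$, so only $r$ and a partial sum need be stored. The *verdict* is 1 if the final sum is zero, and 0 otherwise.

*Play*, with probability $1/4$. The state receives a uniform slot $\tau$. The agent listens to the final copy of the question for that slot, which its state need not store. While the unused bit passes, it chooses an answer $\sigma$, which is stored. It then listens to the two reward bits for $(\tau,\sigma)$, and stores them. It listens to nothing else. The verdict is the reward bit of agent 1.

Both state sets have polynomial size.

**Actions and Transitions.** When agent 2 is listening, its only available action is the newest bit in the state of agent 1. When it is to answer, all of $\Sigma$ is available. At other times its only action is 0. Its transitions thus depend only on its own state and action.

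Both actions of agent 1 are available until the last step, $T=n+2$. At that step, its only available action is the verdict, which its final state records.

**Rewards.** Agent 1 receives the recorded verdict. Agent 2 receives its own reward bit in Play mode, and 0 in Audit mode. Both rewards are paid in the final state.

**Correctness of the Reduction.** Agent 1 learns nothing about agent 2 until the stream is complete. The stream is therefore independent of the mode, of $r$, and of $\tau$.

A faithful stream earns agent 1 at least $3/4$ in expectation. For an unfaithful stream, the audited sum is a nonzero polynomial in $r$ of degree at most $n$. Such a stream earns at most $\frac34\cdot\frac1{10}+\frac14<0.35$.

Let $(\pi_1,\pi_2)$ be an $\varepsilon$-equilibrium, and let $\eta$ be the probability of an unfaithful stream. Let $\pi_1'$ produce $w$ as $\pi_1$ does, and then copy faithfully. The two policies can be coupled so that their streams coincide whenever that of $\pi_1$ is faithful. The change gains at least $0.4\eta$, so $\eta\le2.5\varepsilon$.

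The change also alters the value of any policy of agent 2 by at most $\eta$. Hence no agent can gain more than $\varepsilon+2\eta\le6\varepsilon$ by deviating from $(\pi_1',\pi_2)$.

When agent 2 answers, it knows exactly $\tau$, the question, and its own private randomness. Thus $(\pi_1',\pi_2)$ induces strategies in the query game. Conversely, every strategy in the query game can be implemented here, with faithful copying. On such policies, query-game values $u_1,u_2$ become $3/4+u_1/4$ and $u_2/4$. The induced strategies therefore form a $24\varepsilon$-equilibrium. □

### 4.2 Event-driven interactions and general POSGs

*Proof of Theorem 2.* Membership is Theorem 1. For hardness, put $\varepsilon_0=\varepsilon_1/24$. The probability of each transcript can be approximated to polynomially many bits in polynomial space, by summing over the histories of agent 1. Theorem 3 and Proposition 8 therefore prove part (2).

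For part (3), keep the same local states and make all actions available. For each position $j$, introduce a dependency whose event consists of the transitions of agent 1 that write 1 at step $j$. Its state-action pairs are all those in which agent 2 is listening to position $j$. The indicator $\beta$ then supplies the bit previously supplied by the forced action.

One further dependency delivers the verdict. Its event consists of the transitions of agent 2, at step $n+1$, into a state with verdict 1. Its pairs are all those of agent 1 at the last step. Since states contain the time, all events are proper and no pair occurs twice.

Actions that were forced are now ignored. They give an agent nothing beyond private randomness, so the proof of Proposition 8 applies unchanged.

For part (1), take $S_1\times S_2$ as the state set. Let each agent observe its local state and any bit that it has just listened to, and again ignore actions that were forced. This POSG has polynomial size, and the same proof applies. □

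### 4.3 Two special cases in polynomial space

Our construction uses influence in both directions, and different rewards for the two agents. Standard best-response arguments show that both features are needed, unless PSPACE = EXP.

**Proposition 9.**

1. In a game of Definition 2 where $B_1$ depends only on $s_1$, or of Definition 3 where agent 1 is subject to no dependency, an exact equilibrium can be computed in polynomial space.
2. In a two-agent POSG with a common total reward in $[0,1]$, an $\varepsilon$-equilibrium can be computed in space polynomial in the input size and $1/\varepsilon$.

*Proof.* Given a subroutine for a deterministic policy of one agent, we can compute any entry of a deterministic best response, and its value, in polynomial additional space. As in [8], we search the responder's history tree depth-first, maximizing over actions and summing over observations. At a leaf, we sum probability times reward over all runs consistent with that history.

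For (1), agent 1 faces an ordinary MDP. Take an optimal deterministic policy for it, and a best response for agent 2.

For (2), start from fixed deterministic policies. Replace a policy by a best response whenever this gains more than $\varepsilon$. The common value rises by more than $\varepsilon$ each time, so there are at most $1/\varepsilon$ replacements. Represent each policy by a subroutine that calls the earlier ones. The space requirements of the nested calls add. □

## 5 Discussion of the result

**Corollary 1.** Consider the problem of finding an $\varepsilon_0$-equilibrium in any one of the three classes of Theorem 2.

1. It can be solved in exponential time if and only if every problem in ExpPPAD can.
2. Unless PSPACE = EXP, it cannot be solved in polynomial space.
3. Unless PSPACE = EXP, there is no polynomial bound on the size of circuits needed to represent some $\varepsilon_0$-equilibrium of each game. Here a circuit maps a history to action probabilities written as binary fractions.
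4. Unless NEXP = coNEXP, it is not NEXP-hard under the reductions of Definition 4.

*Proof.* Part (1) follows from completeness.

For (2), the characteristic function of any language in EXP belongs to ExpPPAD. Composing its reduction with a polynomial-space equilibrium algorithm would decide the language in polynomial space.

For (3), suppose that such a bound exists. We could then enumerate pairs of circuits, and test each pair by the best-response computation of Proposition 9, all in polynomial space. This contradicts (2).

For (4), we use the argument of Megiddo and Papadimitriou [25]. A nondeterministic exponential-time machine can guess an equilibrium, verify it, and decode the answer. This certifies negative answers as well as positive ones. □

Two questions remain open here. We have not estimated $\varepsilon_0$, and the proof gives a very small value. Also, whether ExpPPAD requires more than exponential time is unknown, just as it is for NEXP. What Theorem 2 establishes is that the answer is the same for general POSGs and for two weakly coupled agents. The return to full complexity that Allen and Zilberstein found for cooperation thus occurs for competition too, and one bit of feedback at the final step is enough to cause it.
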